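\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\bf\Large Markov Switching Component GARCH Model:\\ A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Alemohammad, Rezakhah and Alizadeh for the Markov switching component GARCH model. The volatility is bounded before any expectation is taken, so that the second moment bound follows from one pathwise inequality, one conditioning and a geometric series. Three examples show that the printed statement has to be corrected. Its constants rely on two unstated inequalities between the coefficients, and its spectral condition is necessary for the upper bound to stay finite, but not for the process to be stable. The corrected theorem is proved for all parameter values and contains everything that the original argument establishes. In a supplement we prove that the limit of the second moment exists, which the original argument leaves open.

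\medskip
\noindent{\it Keywords}: Component GARCH models, Markov switching, Stability, Spectral radius, Coupling.

\medskip
\noindent{\it Mathematics Subject Classification}: 60J10, 62M10.
\end{abstract}

\section{Introduction}

The ARCH and GARCH recursions of Engle \cite{engle} and Bollerslev \cite{bollerslev} have fixed coefficients. One way to relax this is to mix two recursions, with constant weights as in Ding and Granger \cite{ding}, or with weights driven by the past as in Bauwens and Storti \cite{bauwens}. A second way is to let a hidden Markov chain select the recursion, as in Hamilton and Susmel \cite{hamilton} and Haas, Mittnik and Paolella \cite{haas}. For the linear switching model of \cite{haas}, finiteness of the variance is decided by the spectral radius of a block matrix; see also Liu \cite{liu} and Abramson and Cohen \cite{abramson}.

The MS-CGARCH model of Alemohammad, Rezakhah and Alizadeh \cite{ara} has both features. Their Theorem 3.1 bounds its second moment by means of a block matrix $C$ of the same kind. The proof expands the expected volatility into five terms and treats each separately, using integrals over the past observations and a truncation argument taken from Medeiros and Veiga \cite{medeiros}. The same method is applied to an asymmetric model in \cite{ara2}, where only sufficiency is asserted. The closest simplification known to us is that of Mohammadi Basatini and Rezakhah \cite{basatini} for a related long memory model. They avoid the truncation, but keep the expansion and the separate estimates.

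In this paper the expansion is dropped altogether. A convex combination of two affine functions lies below every affine function that lies above both. This gives a linear bound for the volatility on each path, and a single conditioning then produces $C$. No truncation, symmetry of the noise or limit of the weights is needed. Both ingredients are standard. Affine majorants are a usual form of drift condition, as in condition (A1$'$) of \cite{doukhan}, and the conditioning is the moment calculation for linear switching models \cite{abramson,haas}. Our point is that they suffice.

The theorem of \cite{ara} is false as printed, so we state exactly what becomes of each of its assertions.
\begin{itemize}
\item \emph{Sufficiency of $\rho(C)<1$, and the bound.} These are proved with the printed constants under the inequalities (\ref{order}), which \cite{ara} uses without stating them. With corrected constants they are proved for all parameter values (Theorem \ref{main}(i)). Neither inequality can simply be omitted (Examples \ref{ex1} and \ref{ex2}).
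\item \emph{Necessity.} The argument in \cite{ara} is that the bounding sequence diverges when $\rho(C)\ge1$. This is Theorem \ref{main}(ii). For the process itself necessity is false (Example \ref{ex3}).
\item \emph{The limit.} The statement in \cite{ara} concerns $\lim E(y_t^2)$, but its proof controls only the upper limit. Theorem \ref{limit} shows that the limit exists. It uses the coupling of Doukhan and Neumann \cite{doukhan}, which was extended to random environments in \cite{dnt}. Theorem \ref{main} does not depend on it.
\end{itemize}

Section 2 recalls the model and the printed statement. The short proof is in Subsection 3.1, and the supplement on the limit is in Subsection 3.2. Section 4 contains the examples and Section 5 the conclusion.

\section{Markov Switching Component GARCH Model}

Let $\{Z_t\}$ be an irreducible aperiodic Markov chain on $\{1,\dots,K\}$, with transition probabilities $p_{ik}$ and stationary law $\pi$. Let $\{\varepsilon_t\}$ be iid standard normal variables, independent of the chain. For $t\ge0$ and $1\le j\le K$, the model is
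\begin{align}
y_t&=\varepsilon_t\sqrt{H_{t,Z_t}},\qquad w_{t+1,j}=\tanh(\gamma_j|y_t|/2),\label{obs}\\
H_{t+1,j}&=w_{t+1,j}\,(a_{0j}+a_{1j}y_t^2+a_{2j}H_{t,j})\nonumber\\
&\qquad+(1-w_{t+1,j})(b_{0j}+b_{1j}y_t^2+b_{2j}H_{t,j}).\label{vol}
\end{align}
Here $a_{0j},b_{0j},\gamma_j$ are positive and the other coefficients are nonnegative. Write $H_t=(H_{t,1},\dots,H_{t,K})'$ and
\[
\mathcal F_t=\sigma(H_0,Z_0,\dots,Z_t,\varepsilon_0,\dots,\varepsilon_{t-1}).
\]
The initial vector $H_0$ is nonnegative and integrable, and does not anticipate the future. That is, given $\mathcal F_t$, the variables $\varepsilon_t$ and $Z_{t+1}$ are independent, with laws $N(0,1)$ and $(p_{Z_tk})_k$. As in \cite{ara}, $Z_0$ has law $\pi$; Theorem \ref{limit} removes this restriction. The process is \emph{asymptotically stable in variance} if $\limsup_t E(y_t^2)<\infty$ (see \cite[Section 3.2]{ara2}). Inequalities between vectors are entrywise, $e_i$ is the $i$th unit vector, and $\rho$ is the spectral radius.

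Take $\Omega\in(0,\infty)^K$, $u\in[0,\infty)^K$ and $v=\operatorname{diag}(v_1,\dots,v_K)$ with $v_j\ge0$. Let $C$ be the $K^2\times K^2$ matrix whose block in row $k$ and column $i$ is
\[
q_{ki}\,(ue_i'+v),\qquad q_{ki}=\Pr(Z_t=i\mid Z_{t+1}=k)=\pi_ip_{ik}/\pi_k .
\]
Let $\dot\Omega$ be the column formed by $K$ copies of $\Omega$, and let $\Pi'=(\pi_1e_1',\dots,\pi_Ke_K')$. The choice made in \cite{ara} is
\begin{equation}\label{printed}
\Omega_j=a_{0j}+|a_{1j}-b_{1j}|M^2,\qquad u_j=b_{1j}+(1+\delta)|a_{1j}-b_{1j}|,\qquad v_j=a_{2j},
\end{equation}
where $\delta,M>0$ come from the truncation. Theorem 3.1 of that paper asserts that $\rho(C)<1$ is equivalent to stability together with $\lim_t E(y_t^2)\le\Pi'(I-C)^{-1}\dot\Omega$.

We call $(\Omega,u,v)$ \emph{dominating} if, for every $j$,
\begin{equation}\label{dom}
\Omega_j\ge\max(a_{0j},b_{0j}),\qquad u_j\ge\max(a_{1j},b_{1j}),\qquad v_j\ge\max(a_{2j},b_{2j}).
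\end{equation}
Every model has a dominating triple. The printed triple (\ref{printed}) is dominating, for all $\delta,M\ge0$, as soon as
\begin{equation}\label{order}
b_{0j}\le a_{0j}\quad\text{and}\quad b_{2j}\le a_{2j}\qquad\text{for every }j.
\end{equation}
These inequalities are used in display (3.19) of \cite{ara}, where $b_{rj}+|a_{rj}-b_{rj}|$ is replaced by $a_{rj}$ for $r=0,2$. Without that replacement, the estimates of \cite{ara} give a triple that is always dominating. A theorem about dominating triples therefore covers both versions.

\section{Statistical Properties of the Model}

Throughout this section $(\Omega,u,v)$ is a dominating triple.

\subsection{Stability}

Both components in (\ref{vol}) are at most $\Omega_j+u_jy_t^2+v_jH_{t,j}$, hence so is their convex combination. Since $y_t^2=\varepsilon_t^2e_{Z_t}'H_t$, this reads
\begin{equation}\label{path}
H_{t+1}\le\Omega+L_tH_t,\qquad L_t=\varepsilon_t^2\,ue_{Z_t}'+v .
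\end{equation}
For a nonnegative, integrable, $\mathcal F_t$-measurable $K$-vector $G$, let $m_t(G)$ be the column with blocks $E(G\mid Z_t=k)$, $k=1,\dots,K$. Given $Z_t=i$, the variables $G$, $\varepsilon_t$ and $Z_{t+1}$ are independent. So $E(L_tG\mid Z_{t+1}=k)=\sum_iq_{ki}(ue_i'+v)E(G\mid Z_t=i)$, that is,
\begin{equation}\label{mean}
m_{t+1}(L_tG)=C\,m_t(G).
\end{equation}
Put $A_t=m_t(H_t)$, so that $E(y_t^2)=E(H_{t,Z_t})=\Pi'A_t$. The bounding sequence of \cite{ara} is defined by $B_0=A_0$ and $B_{t+1}=\dot\Omega+CB_t$.

\begin{theorem}\label{main}
Let $\{y_t\}$ satisfy (\ref{obs})--(\ref{vol}), and let $(\Omega,u,v)$ be dominating. Then $E(y_t^2)\le\Pi'B_t$ for all $t$, and the sequence $\Pi'B_t$ is bounded if and only if $\rho(C)<1$. More precisely:
\begin{enumerate}
\item[(i)] If $\rho(C)<1$, the process is asymptotically stable in variance and
\[
\limsup_{t\to\infty}E(y_t^2)\le\lim_{t\to\infty}\Pi'B_t=\Pi'(I-C)^{-1}\dot\Omega .
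\]
\item[(ii)] If $\rho(C)\ge1$, then $\Pi'B_t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{path}) and (\ref{mean}), $A_{t+1}\le\dot\Omega+CA_t$. As $C$ is nonnegative, induction gives
\[
A_t\le B_t=\sum_{n<t}C^n\dot\Omega+C^tA_0 .
\]
If $\rho(C)<1$, the right side tends to $(I-C)^{-1}\dot\Omega$. This proves (i).

For (ii) we may replace $B_0$ by $0$, which only lowers $B_t$ and makes it nondecreasing in $t$. It then suffices to show that boundedness of $\Pi'B_t$ forces $\rho(C)<1$. Entry $j$ of block $k$ satisfies
\begin{equation}\label{entries}
B_{t+1}(j,k)=\Omega_j+\sum_iq_{ki}\bigl[u_jB_t(i,i)+v_jB_t(j,i)\bigr].
\end{equation}
If $v_j\ge1$, induction gives $B_t(j,k)\ge t\Omega_j$ for all $k$, and so $\Pi'B_t\ge t\pi_j\Omega_j$. Thus
\begin{equation}\label{beta}
\sup_t\Pi'B_t<\infty\quad\Longrightarrow\quad\max_jv_j<1 .
\end{equation}
Since $\sum_k\pi_kq_{ki}=\pi_i$, the vectors $s_t=\sum_k\pi_kB_t(\cdot,k)$ satisfy $s_{t+1}=\Omega+(\Pi'B_t)u+vs_t$. By (\ref{beta}) they are bounded, and hence so is $B_t=\sum_{n<t}C^n\dot\Omega$. All entries of $\dot\Omega$ are positive, so $C^n\to0$ and $\rho(C)<1$.
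\end{proof}

\begin{remark}
The terms $C^n\dot\Omega$ increase with $\Omega$, $u$ and $v$. Equality in (\ref{dom}) therefore gives the weakest condition and the smallest bound, and nothing is gained from $\delta$ and $M$. The proof applies to any noise with $E(\varepsilon_t^2)=1$ and to any $[0,1]$-valued weights determined by the past.
\end{remark}

\begin{remark}
If both components have the coefficients $(\Omega_j,u_j,v_j)$, then (\ref{path}) is an equality and $E(y_t^2)=\Pi'B_t$. The theorem then reduces to the known criterion for the linear model \cite{abramson,haas,liu}. Hence $\rho(C)<1$ is necessary and sufficient for the stability of \emph{all} models dominated by a given triple, and one of them attains the bound.
\end{remark}

\subsection{Existence of the Limit}

This supplement uses two textbook facts. The first is the Krylov--Bogolyubov theorem \cite[Chapter 12]{meyn}. If a Markov kernel on a closed subset of $\mathbb R^d$ preserves bounded continuous functions, and the laws of the chain from some initial distribution are tight, then there is an invariant probability. The second is L\'evy's zero--one law. For a filtration $\{\mathcal G_t\}$ and an event $\Gamma\in\sigma(\bigcup_t\mathcal G_t)$, one has $\Pr(\Gamma\mid\mathcal G_t)\to1_\Gamma$ almost surely.

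\begin{theorem}\label{limit}
Let $(\Omega,u,v)$ be dominating with $\rho(C)<1$, and let $Z_0$ have any law. Then $\lim_t E(y_t^2)$ exists, does not depend on the law of $(Z_0,H_0)$, and is at most $\Pi'(I-C)^{-1}\dot\Omega$.
\end{theorem}

\begin{proof}
We first show that $\{H_t\}$ is uniformly integrable. Suppose that $Z_0$ has law $\pi$. For $t\ge N$, iteration of (\ref{path}) gives
\[
H_t\le\sum_{n=0}^{N-1}L_{t-1}\cdots L_{t-n}\,\Omega+L_{t-1}\cdots L_{t-N}H_{t-N}.
\]
The sum is integrable and its law does not depend on $t$. By (\ref{mean}), $m_t$ of the last term is $C^NA_{t-N}$, which tends to $0$ as $N\to\infty$, uniformly in $t\ge N$. This gives uniform integrability. Any integrable law of $(Z_0,H_0)$ is at most $1/\min_k\pi_k$ times an integrable law with $Z_0\sim\pi$, so the conclusion holds for every start.

The Markov chain $(Z_t,H_t)$ thus has tight laws, and its update is continuous in $H_t$. It therefore has an invariant probability. Fix one, and let $(\tilde Z_t,\tilde H_t,\tilde y_t)$ be the corresponding stationary version of the model. Run $Z$ and $\tilde Z$ independently until they meet, at an almost surely finite time $\tau$, and together afterwards. Let $\mathcal G_t$ be generated by both regime and volatility paths up to time $t$ and by the observations before time $t$. Given $\mathcal G_t$, and independently of the next regimes, draw $(y_t,\tilde y_t)$ from a maximal coupling of the two normal laws. The probability that $y_t=\tilde y_t$ is then the integral of the smaller density.

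The next estimate is that of \cite[Remark 2.3 and (2.6)]{doukhan}. Put
\[
c=\min_j\min(a_{0j},b_{0j}),\qquad\beta=\max_jv_j,\qquad D_t=\max_j|H_{t,j}-\tilde H_{t,j}| .
\]
We have $\beta<1$ by (\ref{beta}), and all variances are at least $c$ from time $1$ on. For $c\le r\le s$, the $N(0,s)$ density is at least $\sqrt{r/s}$ times the $N(0,r)$ density, and $\sqrt{r/s}\ge r/s\ge e^{-(s-r)/c}$. So for $t\ge\max(\tau,1)$ we have $y_t=\tilde y_t$ with conditional probability at least $e^{-D_t/c}$. When this happens the weights agree, and (\ref{vol}) gives $D_{t+1}\le\beta D_t$. Let $\Gamma$ be the event that $y_n=\tilde y_n$ for all large $n$. Multiplying the successive conditional probabilities, we get
\[
\Pr(\Gamma\mid\mathcal G_t)\ge\exp\Bigl(-\frac{D_t}{c(1-\beta)}\Bigr)\qquad\text{on }\{t\ge\max(\tau,1)\}.
\]
The variables $D_t$ are tight, so $\liminf_tD_t<\infty$ almost surely. L\'evy's law now gives $\Pr(\Gamma)=1$, and hence $D_t\to0$ almost surely. Therefore $H_{t,Z_t}$ converges in law to $\tilde H_{0,\tilde Z_0}$. By uniform integrability,
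\[
E(y_t^2)=E(H_{t,Z_t})\longrightarrow E(\tilde H_{0,\tilde Z_0}).
\]
The limit is the same for every start, so Theorem \ref{main}(i) bounds it.
\end{proof}

\section{Examples}

The first three examples concern the printed constants (\ref{printed}). In each of them $p_{ik}=\pi_k$, $a_{1j}=b_{1j}=0$, $\gamma_j=\gamma$ and $H_{0,j}=1$. Then $\delta$ and $M$ play no role, the blocks of $C$ are $\pi_iv$, and
\[
\rho(C)=\max_ja_{2j},\qquad\Pi'(I-C)^{-1}\dot\Omega=\sum_j\frac{\pi_ja_{0j}}{1-a_{2j}} .
\]
Also $Z_t$ is independent of $H_t$, so $E(y_t^2)=\sum_j\pi_jE(H_{t,j})$. Since $\tanh x\le\min(1,x)$ for $x\ge0$ and $E|\varepsilon_t|\le1$, the common weight satisfies
\begin{equation}\label{weight}
E(w_{t+1}\mid H_t)\le\sum_k\pi_k\min\bigl(1,\tfrac{\gamma}{2}\sqrt{H_{t,k}}\bigr).
\end{equation}

\begin{example}[The printed bound can fail if $b_{0j}>a_{0j}$]\label{ex1}
Let $K=1$, $\gamma=1$, $a_{01}=1$, $b_{01}=2$ and $a_{21}=b_{21}=0$. Then $C=0$ and the printed bound is $1$. But $H_{t,1}=2-w_t\le2$ for $t\ge1$, and (\ref{weight}) gives $E(y_t^2)\ge2-\sqrt2/2>1$.
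\end{example}

\begin{example}[Stability can fail if $b_{2j}>a_{2j}$]\label{ex2}
Let $\pi=(\frac12,\frac12)$, $\gamma=1$, $a_{0j}=b_{0j}=1$, $a_{21}=a_{22}=b_{22}=0$ and $b_{21}=4$. Again $C=0$. Here
\[
H_{t+1,1}=1+4(1-w_{t+1})H_{t,1},\qquad H_{t,2}=1 .
\]
By (\ref{weight}), $E(w_{t+1}\mid H_t)\le\frac34$. Hence $E(H_{t+1,1})\ge1+E(H_{t,1})$, and $E(y_t^2)\to\infty$.
\end{example}

\begin{example}[Necessity fails, even under (\ref{order})]\label{ex3}
Let $\pi=(\frac14,\frac34)$, $\gamma=\frac1{18}$, $a_{01}=b_{01}=b_{02}=1$, $a_{02}=16$, $a_{21}=2$ and $a_{22}=b_{21}=b_{22}=0$. Then $\rho(C)=2$, and the printed bound is $-\frac14+12=\frac{47}4$. The recursion is
\[
H_{t+1,1}=1+2w_{t+1}H_{t,1},\qquad H_{t+1,2}=1+15w_{t+1}\le16 .
\]
By (\ref{weight}), $E(w_{t+1}\mid H_t)\le\frac14+\frac34\cdot\frac19=\frac13$. It follows that $E(H_{t,1})\le3$ and $E(H_{t,2})\le6$ for all $t$. The random maps $H_t\mapsto H_{t+1}$ are iid and order preserving, and $H_1\ge H_0$, so $E(H_t)$ is nondecreasing. Therefore $\lim_tE(y_t^2)$ exists and is at most $\frac{21}4$. The process is stable and obeys the printed bound, although $\rho(C)>1$.
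\end{example}

\begin{example}[The model simulated in \cite{ara}]
Section 5 of \cite{ara} has $p_{11}=0.85$, $p_{22}=0.95$ and $b_{2j}=0.2>a_{2j}$ in both regimes, so (\ref{order}) fails. Equality in (\ref{dom}) gives $\Omega=(2.2,0.4)'$, $u=(0.75,0.15)'$ and $v=0.2I$. The row sums of $C$ are $u_j+v_j\le0.95$, so $\rho(C)<1$ and both theorems apply. Solving for the fixed point of (\ref{entries}) gives $\lim_tE(y_t^2)\le26/7$.
\end{example}

\section{Conclusion}

The second moment bound for the MS-CGARCH model follows from the pathwise inequality (\ref{path}) and the identity (\ref{mean}). It holds for every dominating triple, and in particular with the constants of \cite{ara} under (\ref{order}). The bounding sequence stays finite exactly when $\rho(C)<1$, and in that case the second moment converges. The exact stability region of an individual nonlinear model is not determined here. Example \ref{ex3} shows that it can be larger.

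\end{document}
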